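\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{font=\upshape,label=(\alph*),itemsep=0pt}
\setlist[itemize]{itemsep=0pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\beff}{\beta_{\mathrm{eff}}}
\newcommand{\gE}{\gamma_{\mathrm E}}

\title{Task Abandonment under Present Bias:\\ A Sharp $1/e$ Barrier for General Effort Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased agent may accept a goal and later drop it, although nothing about the task has changed. Akagi, Marumo, and Kurashima showed that, when the cost of effort is a power function, this happens for some goal and reward whenever the present-bias parameter $\beta$ is at most $1/e$. We ask how far this threshold can be lowered by changing the cost function.

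We prove that it cannot be lowered at all. The bound $1/e$ holds for every nondecreasing, lower semicontinuous, superlinear cost that vanishes only at zero, convex or not. With $\beta$ replaced by an explicit effective parameter, it holds for every discount function with decreasing impatience, and it is sharp up to $O(1/\log T)$ for tasks of length $T$. We then study the original discounting just above the threshold, at $\beta=e^{\eta-1}$ with $\eta\to0$. Among differentiable, strictly convex, superlinear costs with zero initial slope, the shortest period for which some cost rules out abandonment is $\exp(\Theta(1/\eta))$. Power costs are not optimal: we construct costs for which roughly the square root of the period they require is enough.
\end{abstract}

\section{Introduction}
A translator accepts a month-long job because the fee covers the effort. Each day she does a little less than her share and expects to make up the difference later. Eventually the backlog is no longer worth the fee, and she quits. This is \emph{task abandonment}, and a standard explanation is \emph{present bias}, the extra weight that people put on today's effort.

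Whether the translator quits also depends on how the cost of a day's work grows with its size. If catching up is very painful, she postpones less, but what she does postpone hurts more. It is not obvious which effect wins, or whether a suitable cost could protect even a strongly biased agent.

Akagi, Marumo, and Kurashima \cite{AMK} settled this question for the costs $c(\Delta)=\Delta^\alpha$ with $\alpha>1$. Their agent must accumulate a given amount of progress in $T$ days and multiplies the current day's cost by $1/\beta$. They computed its trajectory and proved that abandonment occurs for some goal and reward exactly when $\beta$ is below a threshold. The threshold exceeds $(1-1/\alpha)^{\alpha-1}$ and tends to it as $T\to\infty$. They observed that it therefore always exceeds $1/e$.

That argument depends on the homogeneity of power functions. It does not cover setup costs, daily capacities, overtime premiums, or work that comes in whole units. In this paper we use a duality estimate in place of the explicit trajectory, and we answer three questions.

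The first question is whether any cost can beat $1/e$. We show that no \emph{admissible} cost can (Theorem~\ref{thm:universal}). Admissibility essentially asks only that the cost be monotone and superlinear, and it allows all the features just listed. The result extends to every discount function with decreasing impatience through a single number $\beff$, which equals $\beta$ under $\beta$--$\delta$ discounting for every $\delta$. Conversely, if $\beff$ exceeds an explicit value $1/e+O(1/\log T)$, then a steep power cost rules out abandonment (Theorem~\ref{thm:power}).

The second question is what replaces $(1-1/\alpha)^{\alpha-1}$ for a given cost. From here on we use the discounting of \cite{AMK} and \emph{regular} costs, which are differentiable, strictly convex, and superlinear, with $c(0)=c'(0)=0$. Under a curvature condition, the threshold for long periods is
\[
 \nu(c)=\sup_{v>0}\frac{c'\bigl(v-c(v)/c'(v)\bigr)}{c'(v)},
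\]
the largest fraction of the slope of $c$ that survives one step of Newton's method (Theorem~\ref{thm:newton}).

The third question is how close to $1/e$ one can get in a finite period. Let $\beta=e^{\eta-1}$ with $\eta>0$ small, and let $\gE\approx0.577$ be the Euler--Mascheroni constant. Some power cost first rules out abandonment at $\log T\sim\gE/\eta$. We construct regular costs, depending on $\beta$ and $T$, that do so at $\log T\sim\gE/(2\eta)$ (Theorem~\ref{thm:construction}). We also prove that every regular cost needs $\log T=\Omega(1/\eta)$ (Theorem~\ref{thm:lower}). Thus the exponent can be improved, but only by a constant factor. We do not determine the best constant.

\section{Related Work}
Quasi-hyperbolic discounting \cite{Laibson} is the usual model of present bias, and decreasing impatience \cite{Prelec} is a broader condition that also covers hyperbolic discounting. O'Donoghue and Rabin \cite{OR} showed that naive agents may start projects that they never finish, and Kleinberg and Oren \cite{KO} studied this behavior on task graphs. Herweg and M\"uller \cite{HM} examined the choice of effort over time under present bias. Kaufmann \cite{Kaufmann} analyzed multi-day all-or-nothing tasks under a different bias, projection bias.

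The closest work is \cite{AMK}, from which we take the model and the notion of a task-abandonment-inducing parameter. The constant $1/e$ and a correction of order $1/\log T$ both appear there for power costs. The model has since been extended to continuous time \cite{AKK,Akagi26} and to $\beta$--$\delta$ discounting, for which Akagi and Kurashima \cite{AK} derived conditions for abandonment. These papers work with analytically solvable trajectories. We know of no earlier abandonment threshold that holds for general cost functions, and of no earlier optimization of the threshold over the cost.

Our basic estimate is an application of the Fenchel inequality \cite{Rockafellar}. It leads to an integral inequality with an advanced argument. Integrating such an inequality to exclude positive solutions is a familiar device in oscillation theory \cite{GL}. The ratio of consecutive slopes in Newton's method also appears, for a different purpose, in Radzik's analysis of fractional optimization \cite{Radzik}.

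\section{Model}
\subsection{Formulation}
A task consists of a period $T\ge2$, a goal $\theta\ge0$, and a reward $R\ge0$. Making progress $\Delta$ in one day costs $c(\Delta)$.

\begin{definition}
A cost $c\colon[0,\infty)\to[0,\infty]$ is \emph{admissible} if it is nondecreasing and lower semicontinuous, vanishes exactly at $0$, is finite at some positive point, and satisfies $c(\Delta)/\Delta\to\infty$ as $\Delta\to\infty$. It is \emph{regular} if it is also finite, strictly convex, and continuously differentiable, with $c'(0)=0$.
\end{definition}

The agent discounts events $j$ days ahead by $\phi_j$, where $1=\phi_0\ge\phi_1\ge\dots\ge\phi_T>0$. Throughout we assume \emph{decreasing impatience}: $\phi_{j+1}/\phi_j$ is nondecreasing in $j$. The reward arrives on the day after the last working day.

We count days backward. \emph{Stage $k$} is the day followed by $k$ more working days, so the stages are $T-1,\dots,0$. At stage $k$, effort $j$ days ahead has weight $w_{k,j}=\phi_j/\phi_{k+1}$ relative to the reward. If an amount $D$ of work remains, the perceived cost of finishing is
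\begin{equation}\label{eq:V}
 V_k(D)=\min\Bigl\{\sum_{j=0}^k w_{k,j}\,c(z_j) : z_j\ge0,\ \sum_{j=0}^k z_j\ge D\Bigr\}.
\end{equation}
If $V_k(D)\le R$, the agent picks a minimizing plan and makes progress $z_0$. Otherwise it \emph{gives up} and does nothing. Decreasing impatience implies $w_{k-1,j-1}\ge w_{k,j}$ for $1\le j\le k$. Hence $V_{k-1}\ge V_k$, and an agent that gives up never resumes.

The choice $\phi_j=\beta\in(0,1)$ for all $j\ge1$ is the discounting of \cite{AMK}. We call it the \emph{basic model} and identify $\phi$ with $\beta$.

\begin{definition}
For a given cost and period, $\phi$ is \emph{task-abandonment inducing} (TAI) if there are $\theta$ and $R$ such that the agent does not give up on the first day but gives up later.
\end{definition}

For a regular cost, plans are unique. Let $W_k$ denote the value of \eqref{eq:V} at stage $k$ along the trajectory of an agent that has goal $\theta$ and never gives up. The least reward that makes the agent start is $W_{T-1}$, and the least reward that makes it finish is $\max_kW_k$. So $\phi$ is TAI if and only if $\max_kW_k>W_{T-1}$ for some $\theta$.

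For $1\le k\le T-1$, put
\begin{equation}\label{eq:B}
 B_k=\prod_{j=1}^k\frac{w_{k,j}}{w_{k-1,j-1}}=\frac{\phi_k^{k+1}}{\phi_{k+1}^{k}},
 \qquad
 \beff=B_{T-1}=\frac{\phi_{T-1}^{T}}{\phi_T^{T-1}}.
\end{equation}
We call $\beff$ the \emph{effective present-bias parameter}. It is the $\beta$ of the unique curve $j\mapsto\beta\delta^j$ that agrees with $\phi$ at $j=T-1$ and $j=T$. The sequence $B_k$ is nonincreasing, because $B_k/B_{k-1}=(\phi_k^2/(\phi_{k-1}\phi_{k+1}))^k\le1$.

Logarithms are natural. We write $H_n=\sum_{k=1}^n1/k$, with $H_0=0$.

\subsection{A dual estimate}
Fix an admissible cost. For $s\in\R$, define
\begin{equation}\label{eq:G}
 G(s)=\max_{z\ge0}\bigl(z-e^{-s}c(z)\bigr).
\end{equation}
The maximizers form a nonempty compact set. Let $h(s)$ be the largest one, and put
\[
 g(s)=e^{-s}c(h(s))=h(s)-G(s)\ge0.
\]
For a regular cost, $h(s)$ is the effort at which the marginal cost is $e^s$.

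\begin{lemma}\label{lem:G}
The following hold.
\begin{enumerate}
\item The function $h$ is nondecreasing, and the maximizer in \eqref{eq:G} is unique for all but countably many $s$.
\item The function $G$ is locally Lipschitz, and $G'=g$ almost everywhere.
\item We have $g(s+r)\ge e^{-r}g(s)$ for $r\ge0$.
\item We have $G(-\infty)=0$ and $G(+\infty)>0$. If $c$ is finite everywhere, then $G(+\infty)=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $p\mapsto pG(\log p)=\max_z(pz-c(z))$ is finite and convex on $(0,\infty)$, and every maximizer is a subgradient. This gives (a) and (b). Part (c) holds because $e^sg(s)=c(h(s))$ is nondecreasing.

For each $\eps>0$, the ratio $c(z)/z$ is bounded away from zero on $[\eps,\infty)$. Thus $0\le G(s)\le h(s)<\eps$ for all sufficiently negative $s$. Finally, \eqref{eq:G} shows that $G(+\infty)\ge z$ whenever $c(z)<\infty$.
\end{proof}

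Fix a stage $k\ge1$ and let $\tau=\log(1/B_k)$. Put $r_0=0$ and
\[
 r_j=\log\frac{w_{k,0}}{w_{k,j}},\qquad r_j'=\log\frac{w_{k,0}}{w_{k-1,j-1}}\qquad(1\le j\le k).
\]
The assumptions on $\phi$ give $0\le r_j'\le r_j$, and \eqref{eq:B} gives $\sum_{j=1}^k(r_j-r_j')=\tau$. Define
\[
 K(s)=\sum_{j=1}^k\bigl(G(s+r_j)-G(s+r_j')\bigr),\qquad a(s)=g(s)-K(s).
\]
The next lemma shows that the perceived cost rises overnight whenever $a(s)<0$.

\begin{lemma}\label{lem:step}
Let $s\in\R$, $p=w_{k,0}e^s$, $z_j=h(s+r_j)$, and $D=\sum_{j=0}^kz_j$. Then $(z_j)$ is an optimal plan for $V_k(D)<\infty$, and
\[
 V_{k-1}(D-z_0)\ge V_k(D)-p\,a(s).
\]
For all but countably many $s$, it is the only optimal plan.
\end{lemma}
\begin{proof}
By \eqref{eq:G}, every $z\ge0$ satisfies $w_{k,j}c(z)\ge p(z-G(s+r_j))$. Equality holds exactly when $z$ is a maximizer at $s+r_j$. Summing over $j$ shows that $(z_j)$ is optimal, with
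\[
 V_k(D)=p\sum_{j=0}^k\bigl(z_j-G(s+r_j)\bigr).
\]
It also shows that every optimal plan consists of maximizers, so uniqueness follows from Lemma~\ref{lem:G}(a). In the same way, $w_{k-1,j-1}c(z)\ge p(z-G(s+r_j'))$ gives
\[
 V_{k-1}(D-z_0)\ge p\sum_{j=1}^k\bigl(z_j-G(s+r_j')\bigr).
\]
Subtract the two displays and use $z_0-G(s)=g(s)$.
\end{proof}

We study the sign of $a$ through the potential
\[
 I(s)=\sum_{j=1}^k\int_{r_j'}^{r_j}\bigl(G(s+r)-G(s)\bigr)\,dr.
\]
By Lemma~\ref{lem:G}, it is locally Lipschitz and satisfies
\begin{equation}\label{eq:I}
 I\ge0,\qquad I(-\infty)=0,\qquad I'=K-\tau g=(1-\tau)g-a\quad\text{almost everywhere}.
\end{equation}

\section{Task Abandonment under General Costs}
This section shows that the possibility of ruling out abandonment is decided by $\beff$, apart from a window of width $O(1/\log T)$ above $1/e$.

\subsection{Strong present bias}
\begin{theorem}\label{thm:universal}
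Let $T\ge2$, let $\phi$ have decreasing impatience, and suppose that $\beff\le1/e$. Then $\phi$ is TAI for every admissible cost. More precisely, there are a goal and a nondegenerate interval of rewards for which the agent adopts a uniquely determined plan on the first day and gives up on the second. Moreover:
\begin{enumerate}
\item if $c(\Delta)/\Delta\to0$ as $\Delta\to0$, the progress on the first day is positive;
\item if $\beff<1/e$ and $c$ is finite everywhere, the goal can be chosen to make the progress on the first day arbitrarily large.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $k=T-1$, so that $\tau\ge1$. Suppose that $a\ge0$ almost everywhere. By \eqref{eq:I}, the function $I$ is nonnegative and nonincreasing with $I(-\infty)=0$, so $I\equiv0$. Some interval $[r_j',r_j]$ has positive length, and for that $j$ we get $G(s+r_j)=G(s)$ for all $s$. A monotone periodic function is constant, which contradicts Lemma~\ref{lem:G}(d).

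Hence $a<0$ on a set of positive measure. Choose $s$ in this set such that the plan in Lemma~\ref{lem:step} is unique, and let $\theta=D$. Then $V_{T-2}(\theta-z_0)>V_{T-1}(\theta)$, and every reward strictly between these values has the required property.

The first day's progress is $z_0=h(s)\ge G(s)$. Under the hypothesis of (a), $G$ is positive everywhere. For (b), suppose that $a\ge0$ almost everywhere on some half-line $[s_*,\infty)$. Integrating \eqref{eq:I} gives $(\tau-1)(G(s)-G(s_*))\le I(s_*)$ for all $s\ge s_*$. This is impossible, since $\tau>1$ and $G(+\infty)=\infty$. So $s$, and with it $z_0$, can be taken arbitrarily large.
\end{proof}

\subsection{Weak present bias}
The next theorem gives the converse. It also identifies exactly what power costs can achieve in the basic model.

\begin{theorem}\label{thm:power}
Let $T\ge2$ and $\beta_{\mathrm{pow}}(T)=T^{-1/H_{T-1}}$.
\begin{enumerate}
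\item If $\phi$ has decreasing impatience and $\beff>\beta_{\mathrm{pow}}(T)$, then $\phi$ is not TAI for $c(\Delta)=\Delta^\alpha$ when $\alpha$ is sufficiently large.
\item In the basic model, every $\beta\le\beta_{\mathrm{pow}}(T)$ is TAI for $c(\Delta)=\Delta^\alpha$, for every $\alpha>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the calculation of \cite{AMK}, with general weights. Put $\eps=1/(\alpha-1)$, $S_k=\sum_{j=0}^kw_{k,j}^{-\eps}$, and $S_k'=S_k-w_{k,0}^{-\eps}$. The optimal plan is $z_j=Dw_{k,j}^{-\eps}/S_k$, and $V_k(D)=D^\alpha S_k^{1-\alpha}$. Hence, for every $\theta>0$,
\begin{equation}\label{eq:powerratio}
 \frac{W_{k-1}}{W_k}=\frac{S_k'}{S_k}\Bigl(\frac{S_k'}{S_{k-1}}\Bigr)^{1/\eps}.
\end{equation}
Let $\tau=\log(1/\beff)$.

\paragraph{Part (a).}
Since $w^{-\eps}=1-\eps\log w+O(\eps^2)$, the ratio \eqref{eq:powerratio} tends to $\frac{k}{k+1}B_k^{-1/k}$ as $\alpha\to\infty$. Using $B_k\ge\beff$, we get for $j<T-1$
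\[
 \lim_{\alpha\to\infty}\log\frac{W_j}{W_{T-1}}\le\sum_{k=j+1}^{T-1}\frac{\tau-k\log(1+1/k)}{k}.
\]
The sequence $k\log(1+1/k)$ is increasing. Its average with weights $1/k$ over $j<k<T$ is therefore at least its average over $0<k<T$, which is $(\log T)/H_{T-1}>\tau$. All these limits are thus negative.

\paragraph{Part (b).}
Put $u=1-\beta^\eps\in(0,1)$. Then \eqref{eq:powerratio} becomes
\[
 \log\frac{W_{k-1}}{W_k}=-\log\Bigl(1+\frac{1-u}k\Bigr)-(\alpha-1)\log\Bigl(1-\frac uk\Bigr)>\frac{\alpha u-1}{k}.
\]
If $\alpha u\ge1$, we are done. Otherwise $(\alpha-1)u<1-u$, so
\[
 \tau=-(\alpha-1)\log(1-u)\le(\alpha-1)\Bigl(u+\frac{u^2}{2(1-u)}\Bigr)\le\Bigl(\alpha-\frac12\Bigr)u.
\]
It follows that
\[
 \log\frac{W_{k-1}}{W_k}+\log\frac{k+1}k
 =-\log\Bigl(1-\frac u{k+1}\Bigr)-(\alpha-1)\log\Bigl(1-\frac uk\Bigr)
 >\frac{(\alpha-\frac12)u}{k}\ge\frac\tau k.
\]
Summing over $k$ gives $\log(W_0/W_{T-1})>\tau H_{T-1}-\log T\ge0$.
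\end{proof}

\subsection{Discussion}
Since $H_{T-1}=\log T+\gE+O(1/T)$, we have
\[
 \beta_{\mathrm{pow}}(T)=\frac1e\Bigl(1+\frac{\gE}{\log T}+O\Bigl(\frac1{\log^2T}\Bigr)\Bigr).
\]
So the constant in Theorem~\ref{thm:universal} is best possible. Two special cases illustrate the criterion.
\begin{itemize}
\item Under $\beta$--$\delta$ discounting, $\phi_j=\beta\delta^j$ for $j\ge1$ and $\beff=\beta$. The behavior for a fixed cost depends strongly on $\delta$ \cite{AK}, but the barrier is $1/e$ for every $\delta\in(0,1]$.
\item Under hyperbolic discounting with $\phi_j=1/(1+xj/T)$ and fixed $x>0$, the number $\log(1/\beff)$ tends to $\log(1+x)-x/(1+x)$. This limit crosses $1$ at $x^*\approx5.305$. For large $T$, every admissible cost permits abandonment if $x>x^*$, and some power cost rules it out if $x<x^*$.
\end{itemize}

\section{The Threshold of a Given Cost}\label{sec:given}
In the rest of the paper we work in the basic model with a regular cost, and $\tau=\log(1/\beta)$.

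\subsection{The trajectory}
The functions $h$ and $g$ are now positive and continuous, and $h$ is an increasing bijection from $\R$ to $(0,\infty)$. The functions $K$, $a$, and $I$ are the same at every stage:
\begin{equation}\label{eq:basic}
 K(s)=\int_0^\tau g(s+r)\,dr,\quad
 a(s)=h(s)-G(s+\tau),\quad
 I(s)=\int_0^\tau(\tau-r)g(s+r)\,dr.
\end{equation}
Let $D_k>0$ be the work remaining at stage $k$. Define $s_k$ by $D_k=h(s_k)+kh(s_k+\tau)$, and put
\[
 y_k=h(s_k),\qquad v_k=h(s_k+\tau),\qquad p_k=c'(v_k)=e^{s_k+\tau}.
\]
By Lemma~\ref{lem:step}, the agent does $y_k$ today and plans $v_k$ for each later day, and
\begin{equation}\label{eq:W}
 W_k=c(y_k)/\beta+kc(v_k),\qquad W_{k-1}\ge W_k-p_ka(s_k).
\end{equation}
Its shortfall relative to the planned pace is
\begin{equation}\label{eq:d}
 d_k=v_k-y_k=g(s_k+\tau)-a(s_k)>0.
\end{equation}
Since $kv_k=D_{k-1}=y_{k-1}+(k-1)v_{k-1}$, we have
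\begin{equation}\label{eq:rec}
 v_{k-1}-v_k=d_{k-1}/k,\qquad s_k<s_{k-1}\le s_k+\tau.
\end{equation}
The last inequality is the statement $y_{k-1}\le v_k$.

\subsection{A formula for long periods}
For $v=h(s+\tau)$, we have $g(s+\tau)=c(v)/c'(v)$ and $G(s+\tau)=v-c(v)/c'(v)$. Since $c'(h(s))=\beta c'(v)$, equation \eqref{eq:basic} gives
\begin{equation}\label{eq:nu}
 a\ge0\text{ on }\R\quad\Longleftrightarrow\quad
 \beta\ge\nu(c)=\sup_{v>0}\frac{c'(v-c(v)/c'(v))}{c'(v)}.
\end{equation}
The proof of Theorem~\ref{thm:universal} therefore shows that $\nu(c)>1/e$.

\begin{theorem}\label{thm:newton}
Consider the basic model with a regular cost $c$.
\begin{enumerate}
\item If $\beta<\nu(c)$, then $\beta$ is TAI for every $T\ge2$. Moreover, there is $\eps>0$, depending only on $c$ and $\beta$, such that for every $T$ some goal satisfies $\max_kW_k\ge(1+\eps)W_{T-1}>0$.
\item Suppose that $c'/c^\sigma$ is nonincreasing on $(0,\infty)$ for some $\sigma\ge1$. If $\rho=\nu(c)/\beta<1$, then $\beta$ is not TAI whenever
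\[
 T-1\ge\Bigl\lceil\frac{\sigma}{1-\rho}\Bigr\rceil\,4^{1/(1-\rho)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:newton}(a)]
By \eqref{eq:nu}, there are $s_*<s^*$ and $\eps_1>0$ with $a\le-\eps_1$ on $[s_*,s^*]$. Choose the goal so that $s_{T-1}=s_*$. The remaining work decreases, so $kv_k\le(T-1)v_{T-1}$. Thus $s_k\in[s_*,s^*]$ whenever
\[
 \frac{k}{T-1}\ge\frac{h(s_*+\tau)}{h(s^*+\tau)}.
\]
This covers at least a fixed positive fraction of the stages $1,\dots,T-1$, beginning with the first day. By \eqref{eq:W}, each of them raises the perceived cost by at least $e^{s_*+\tau}\eps_1$. Since $W_{T-1}=O(T)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}(b)]
Let $\tau_0=\log(1/\nu(c))$. Applying \eqref{eq:nu} with $\nu(c)$ in place of $\beta$ gives $h(s)\ge G(s+\tau_0)$. By Lemma~\ref{lem:G}(c),
\[
 a(s)\ge G(s+\tau_0)-G(s+\tau)\ge(1-\rho)g(s+\tau).
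\]
So \eqref{eq:d} gives $p_kd_k\le\rho\,c(v_k)$. Convexity, \eqref{eq:rec}, and the hypothesis on $c'/c^\sigma$ then yield
\begin{equation}\label{eq:growth}
 c(v_k)\ge(1-\rho/k)\,c(v_{k-1}),\qquad p_k\ge(1-\rho/k)^\sigma p_{k-1}.
\end{equation}
The tangent inequalities at $y_{k-1}$ and $v_{k-1}$ give
\begin{align*}
 W_{k-1}-W_k&\le p_{k-1}\bigl(y_{k-1}-y_k+(k-1)(v_{k-1}-v_k)\bigr)-c(v_k)\\
 &=p_{k-1}d_k-c(v_k)\le\bigl(\rho(1-\rho/k)^{-\sigma}-1\bigr)c(v_k).
\end{align*}
Let $k_0=\lceil\sigma/(1-\rho)\rceil$. For $k\ge k_0$ we have $(1-\rho/k)^\sigma\ge1-\sigma/k\ge\rho$. Hence $W_j\le W_{T-1}$ for $j\ge k_0$.

For $1\le j\le k_0$, use $1/\beta<e$, \eqref{eq:growth}, and $1-\rho/k\ge(1-1/k)^\rho$ to obtain
\[
 W_j\le4j\,c(v_j)\le4j\Bigl(\frac{T-1}{j}\Bigr)^\rho c(v_{T-1})
 \le4\Bigl(\frac{j}{T-1}\Bigr)^{1-\rho}W_{T-1}\le W_{T-1}.
\]
Finally, $W_0=c(v_1)/\beta\le4c(v_1)$ is covered by the same chain with $j=1$.
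\end{proof}

\subsection{Discussion}
For a twice differentiable cost, the hypothesis of part (b) says that $cc''/(c')^2$ is bounded. It holds, for example, for every regular polynomial. For such costs the threshold tends to $\nu(c)$ with error $O(1/\log T)$. A Newton step for $\Delta^\alpha$ multiplies its argument by $1-1/\alpha$, which recovers the limit $(1-1/\alpha)^{\alpha-1}$ of \cite{AMK}. Part (a) shows that, for a fixed regular cost and $\beta\le1/e$, the relative width of the range of rewards that lead to abandonment stays bounded away from zero as $T$ grows.

\section{Optimizing the Cost Function}
We now let the cost depend on both $\beta$ and $T$. Write $\beta=e^{\eta-1}$ with $0<\eta<1$, so that $\tau=1-\eta$. By Theorem~\ref{thm:power}, some power cost rules out abandonment if and only if $\eta H_{T-1}>H_{T-1}-\log T$. The right-hand side increases from $1-\log2$ to $\gE$. So the shortest such period satisfies
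\begin{equation}\label{eq:Tpow}
 \log T_{\mathrm{pow}}(\eta)=\frac{\gE+o(1)}{\eta}\qquad(\eta\to0).
\end{equation}

\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. In the basic model, if $T\ge2$ and $\eta\log T\le\kappa$, then $\beta=e^{\eta-1}$ is TAI for every regular cost.
\end{theorem}

Here $a$ may be nonnegative everywhere, so one application of Lemma~\ref{lem:step} is not enough. We find a long interval on which $a$ is small and place an entire trajectory inside it. Along that trajectory the perceived cost barely falls, and on the last day it rises by a constant factor.

\begin{proof}
Put $\Lambda=20H_{T-1}+23$ and $\eps=\eta\Lambda$. We assume that $\beta$ is not TAI and derive a contradiction when $\eps$ is below an absolute constant. This suffices because $\Lambda=O(\log T)$. All implied constants in this proof are absolute. We may assume $\tau\ge1/2$. By Lemma~\ref{lem:step}, $a\ge0$ everywhere.

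\paragraph{Step 1: an interval on which $a$ is small.}
Lemma~\ref{lem:G}(c) and \eqref{eq:basic} give $I\ge(\tau-1+e^{-\tau})g\ge g/10$. Together with $a\ge0$ and \eqref{eq:I}, this yields
\[
 0<I\le K\le g\le10I,\qquad(\log I)'\le10\eta-a/I.
\]
Since $I(-\infty)=0$, some $s_*$ satisfies $I(s_*)\le I(s_*+\Lambda)$. On $[s_*,s_*+\Lambda]$ we then have $\int a/I\le10\eps$ and $e^{-10\eps}\le I/I(s_*)\le e^{10\eps}$.

Changing the units of cost and progress translates $s$ and multiplies $h,G,g,K,a,I$ by a common factor. It does not affect whether $\beta$ is TAI. We may therefore assume $s_*=0$ and $\min_{[0,\Lambda]}I=1$. For small $\eps$ we have $I\le2$ on this interval, so
\begin{equation}\label{eq:window}
 1\le g\le20\ \text{ on }[0,\Lambda],\qquad\int_0^\Lambda a\le20\eps.
\end{equation}
Since $a(s)=h(s)-G(s+\tau)$ and $h$ is increasing,
\begin{equation}\label{eq:oneside}
 a(t)\ge a(s)-20(t-s)\qquad(0\le s\le t\le\Lambda-1).
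\end{equation}
For $s\in[0,\Lambda-2]$, we have $a(s)\le g(s)\le20$, so we can integrate \eqref{eq:oneside} over $t\in[s,s+a(s)/20]$. This gives $a(s)^2/40\le20\eps$. Hence, for small $\eps$,
\begin{equation}\label{eq:small}
 a(s)\le30\sqrt\eps,\qquad\tfrac12\le g(s+\tau)-a(s)\le20\qquad(0\le s\le\Lambda-2).
\end{equation}

\paragraph{Step 2: a trajectory inside the interval.}
Choose the goal so that $s_{T-1}=0$. We claim that $s_k\le\Lambda-3$ for every $k$. If this holds for some $k\ge1$, then $s_{k-1}\le\Lambda-2$ by \eqref{eq:rec}. Equations \eqref{eq:d}, \eqref{eq:rec}, and \eqref{eq:small} give $v_{k-1}-v_{T-1}\le20H_{T-1}$. On the other hand, $h=G+g$ and \eqref{eq:window} give $v_{k-1}-v_{T-1}\ge s_{k-1}-20$. So $s_{k-1}\le\Lambda-3$, and the claim follows by induction. In particular,
\begin{equation}\label{eq:u}
 \frac1{2k}\le u_k:=v_{k-1}-v_k\le\frac{20}k\qquad(1\le k\le T-1).
\end{equation}

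\paragraph{Step 3: the perceived cost barely falls.}
Put $a_k=a(s_k)$. Since $W_k\ge kc(v_k)=kp_kg(s_k+\tau)\ge kp_k$, inequality \eqref{eq:W} gives
\begin{equation}\label{eq:fall}
 W_{k-1}\ge(1-a_k/k)W_k.
\end{equation}
We must bound $\sum_ka_k/k$. The integral bound in \eqref{eq:window} does not do this directly, because the points $s_k$ may cluster where $a$ is largest. We use summation by parts.

Let $\ell_k=s_{k-1}-s_k$ and $b_k=a(s_k+\tau)=v_k-G(s_k+2\tau)$. By \eqref{eq:window} and \eqref{eq:oneside}, we have $u_k\le b_{k-1}-b_k+20\ell_k$ and $a_k\le a_{k-1}+20\ell_k$. Therefore
\begin{equation}\label{eq:parts}
 a_ku_k\le(a_{k-1}b_{k-1}-a_kb_k)+20\ell_k(a_k+b_{k-1}).
\end{equation}
For $t\in[s_k,s_{k-1}]$, we have $a(t)\ge a_k-20\ell_k$. Using $g\ge1$, we also have
\[
 a(t+\tau)\ge v_k-G(t+2\tau)\ge b_{k-1}-u_k+(s_{k-1}-t).
\]
Let $A_k=\int_{s_k}^{s_{k-1}}(a(t)+a(t+\tau))\,dt$. Integrating the two inequalities and using $u_k\ell_k\le u_k^2+\ell_k^2/4$, we obtain
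\[
 a_k\ell_k\le A_k+20\ell_k^2,\qquad b_{k-1}\ell_k+\ell_k^2/4\le A_k+u_k^2.
\]
Consequently $\ell_k(a_k+b_{k-1})\le81(A_k+u_k^2)$.

Let $n=\lceil1/\eps\rceil$, and sum \eqref{eq:parts} over $n<k\le T-1$, if there are such $k$. The telescoping terms contribute at most $a_nb_n\le900\eps$. Also $\sum_kA_k\le40\eps$ by \eqref{eq:window}, and $\sum_{k>n}u_k^2\le400\eps$ by \eqref{eq:u}. Thus
\[
 \sum_{k>n}\frac{a_k}k\le2\sum_{k>n}a_ku_k=O(\eps).
\]
By \eqref{eq:small}, the terms with $k\le n$ sum to at most $30\sqrt\eps\,H_n$. Multiplying the inequalities \eqref{eq:fall} now gives
\begin{equation}\label{eq:W1}
 W_1\ge\bigl(1-O(\sqrt\eps\log(1/\eps))\bigr)W_{T-1}.
\end{equation}

\paragraph{Step 4: the last day.}
Put $s=s_1$. Then
\[
 W_1=p_1\bigl(g(s)+g(s+\tau)\bigr)\le40p_1,\qquad W_0=c(v_1)/\beta=p_1e^\tau g(s+\tau).
\]
We have $(e^tK(t))'=e^t(g(t+\tau)-a(t))$. Integrate this over $[s,s+\tau]$ and use \eqref{eq:window}:
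\[
 e^\tau K(s+\tau)-K(s)\ge K(s+\tau)+\int_0^\tau(e^r-1)\,g(s+\tau+r)\,dr-O(\eps).
\]
By Lemma~\ref{lem:G}(c), the integral is at least $g(s+\tau)(\tau-1+e^{-\tau})\ge1/10$. By \eqref{eq:small}, we have $g=K+O(\sqrt\eps)$ at both $s$ and $s+\tau$. Hence $W_0-W_1\ge p_1(1/10-O(\sqrt\eps))$, and so $W_0\ge(1+1/800)W_1$ for small $\eps$. With \eqref{eq:W1}, this gives $W_0>W_{T-1}$ for small $\eps$, a contradiction.
\end{proof}

\subsection{Costs that beat every power function}
\begin{theorem}\label{thm:construction}
For every $\xi>0$ there is $\eta_0>0$ with the following property. In the basic model, if $0<\eta<\eta_0$ and $\log T\ge(\gE+\xi)/(2\eta)$, then there is a regular cost for which $\beta=e^{\eta-1}$ is not TAI.
\end{theorem}

The construction uses a piecewise linear cost whose kinks make the agent round today's effort upward. It is convenient to measure effort from a baseline and to allow negative values at first.

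For a convex $f\colon\R\to(0,\infty)$, define the \emph{free problem} as follows. The goal is any real number. At stage $k\ge1$, with remaining work $D$, the agent chooses $y\in\R$ to minimize
\begin{equation}\label{eq:free}
 f(y)/\beta+kf\bigl((D-y)/k\bigr).
\end{equation}
The minimum value is $W_k$, and the remaining work becomes $D-y$. At stage $0$ we set $W_0=f(D)/\beta$.

\begin{lemma}\label{lem:transfer}
Let $f\colon\R\to(0,\infty)$ be convex and increasing, with $f(u+1)=Lf(u)$ for some $L>1$. Suppose that \eqref{eq:free} always has a unique minimizer, and that $W_j<W_{T-1}$ in the free problem for every goal and every $j<T-1$. Then $\beta$ is not TAI for some regular cost.
\end{lemma}
\begin{proof}
Let $\chi_n$ be a smooth probability density supported in $[-1/n,1/n]$, and put $f_n(u)=(f*\chi_n)(u)+L^u/n$. Then $f_n(u+1)=Lf_n(u)$, the derivatives $f_n'$ and $f_n''$ are positive, and $f_n\to f$ locally uniformly. The ratio $f_n'/f_n''$ is continuous and periodic. Choose $M_n$ larger than its maximum, than $n$, and than $1/\log L$. Define
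\[
 c_n(\Delta)=f_n(M_n\log\Delta),\qquad c_n(0)=0.
\]
Then $c_n''(\Delta)=M_n(M_nf_n''-f_n')/\Delta^2>0$. Both $c_n(\Delta)$ and $\Delta c_n'(\Delta)$ lie within constant factors of $\Delta^{M_n\log L}$, and this exponent exceeds $1$. So $c_n$ is regular.

Suppose that $\beta$ is TAI for every $c_n$. After passing to a subsequence, there are goals $\theta_n>0$ and a fixed $j<T-1$ with $W_j>W_{T-1}$. Since $c_n(e^{1/M_n}\Delta)=Lc_n(\Delta)$, we may rescale the goals so that $T\le\theta_n\le Te^{1/M_n}$.

Write each day's effort as $\Delta=1+u/M_n$. In the variable $u$, the goal is $M_n(\theta_n-T)\in[0,2T]$, and we may assume that it converges. The cost is $c_n(1+u/M_n)$, which is convex on $[-M_n,\infty)$ and tends to $f$ locally uniformly.

If convex functions converge locally uniformly on $\R$ to a function with a unique minimizer, then their minimizers and minimum values converge. By induction over the stages, the efforts and perceived costs therefore converge to those of the free problem. In the limit $W_j\ge W_{T-1}$, contrary to the hypothesis.
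\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Let $N=\lceil1/(2\eta)\rceil$ and $L_0=e^{\tau/N}$. For $L>1$, let $f$ be the piecewise linear function with $f(i)=L^i$ at the integers. We verify the hypotheses of Lemma~\ref{lem:transfer} for $L$ slightly larger than $L_0$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in the goal and in all permitted $T$.

\paragraph{Step 1: the trajectory.}
For $L$ slightly larger than $L_0$, the number $\mu=L^{-N}/\beta$ lies in $(1/L,1)$. Put $x=y+N$ and $m=(D+N)/(k+1)$. The agent minimizes $\mu f(x)+kf(v)$ subject to $x+kv=(k+1)m$.

The slope of $f$ on $(i,i+1)$ is $(L-1)L^i$, and $\mu L^i<L^i<\mu L^{i+1}$. The slopes of $\mu f$ and $f$ thus strictly interlace. So the minimizer is unique. It is obtained by starting with $x=v=\lfloor m\rfloor$, raising $x$ by up to one unit, and only then raising $v$. Explicitly,
\[
 x=\lfloor m\rfloor+\min\bigl\{1,(k+1)\{m\}\bigr\},
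\]
where $\{m\}$ is the fractional part. Writing $m_k$ for the value of $m$ at stage $k$, we obtain
\begin{equation}\label{eq:m}
 m_{k-1}-m_k=\frac{N-\psi_k}{k},\qquad\psi_k=\min\bigl\{1-\{m_k\},\,k\{m_k\}\bigr\}\in[0,1].
\end{equation}
Both $x$ and $v$ lie in $[\lfloor m\rfloor,\lfloor m\rfloor+1]$, where $f$ is affine. Hence $\mu U_k\le W_k\le U_k$ for all $k\ge0$, where $U_k=(k+1)f(m_k)$.

The recursion \eqref{eq:m} does not involve $L$. Shifting $m_{T-1}$ by an integer leaves the ratios $U_j/U_{T-1}$ unchanged, so we may restrict to $m_{T-1}\in[0,1]$. These ratios are then continuous in $L$, uniformly in $m_{T-1}$, and $\mu\to1$ as $L\to L_0$. It therefore suffices to prove, for $L=L_0$, that
\begin{equation}\label{eq:target}
 \sup_{m_{T-1}}\frac{U_j}{U_{T-1}}<1\qquad(0\le j<T-1).
\end{equation}

\paragraph{Step 2: early stages.}
Since $1/N\le2\eta$, Taylor's formula gives, for small $\eta$,
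\[
 N(L_0-1)\le\tau+\frac{\tau^2}{2N}+\frac{e^{1/N}}{6N^2}
 \le1-\eta+\eta(1-\eta)^2+\tfrac23\eta^2e^{2\eta}\le1-\eta^2.
\]
The slope of $\log f$ is at most $L_0-1$. Let $k_0=\lceil\eta^{-2}\rceil$. For $k\ge k_0$, equation \eqref{eq:m} gives
\[
 \log\frac{U_{k-1}}{U_k}\le\frac{1-\eta^2}{k}-\log\Bigl(1+\frac1k\Bigr)\le-\frac{\eta^2}k+\frac1{2k^2}<0.
\]
This proves \eqref{eq:target} for $j\ge k_0$.

\paragraph{Step 3: the gain from rounding upward.}
Note that $\log k_0=o(\log T)$. For $k\ge k_0$ we have $\psi_k\ge\psi(m_k)$, where $\psi(m)=\min\{1-\{m\},k_0\{m\}\}$. The function $\psi$ has period $1$, mean $\frac12-o(1)$, and total variation at most $2$ per period.

The points $m_{T-1}<\dots<m_{k_0-1}$ partition an interval of length $(1+o(1))N\log T$, with mesh at most $N/k_0=o(1)$. A Riemann sum differs from the integral by at most the mesh times the total variation. Since $1/k\ge(m_{k-1}-m_k)/N$, it follows that
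\begin{equation}\label{eq:round}
 \sum_{k=k_0}^{T-1}\frac{\psi_k}{k}\ge\frac1N\sum_{k=k_0}^{T-1}\psi(m_k)(m_{k-1}-m_k)\ge\Bigl(\frac12-o(1)\Bigr)\log T.
\end{equation}

\paragraph{Step 4: late stages.}
Let $j<k_0$, so that $H_{T-1}-H_j=(1+o(1))\log T$. We have $N\log L_0=1-\eta$ and $\log L_0=(2+o(1))\eta$. By \eqref{eq:m} and \eqref{eq:round},
\begin{align*}
 (m_j-m_{T-1})\log L_0&\le(1-\eta)(H_{T-1}-H_j)-(1-o(1))\eta\log T\\
 &\le H_{T-1}-H_j-(2-o(1))\eta\log T\\
 &\le H_{T-1}-H_j-\gE-\xi+o(1).
\end{align*}
Since $L_0^u\le f(u)\le L_0^{u+1}$ and $\log(j+1)\le H_j$, we conclude that
\[
 \log\frac{U_j}{U_{T-1}}\le\bigl(\log(j+1)-H_j\bigr)+\bigl(H_{T-1}-\log T-\gE\bigr)-\xi+o(1)\le-\xi+o(1).
\]
This proves \eqref{eq:target} for small $\eta$, and Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Discussion}
Let $T^*(\eta)$ be the least $T\ge2$ for which some regular cost rules out abandonment at $\beta=e^{\eta-1}$. Theorems~\ref{thm:lower} and~\ref{thm:construction} give
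\[
 \frac\kappa\eta\le\log T^*(\eta)\le\frac{\gE+o(1)}{2\eta}.
\]
By \eqref{eq:Tpow}, this implies $T^*(\eta)\le T_{\mathrm{pow}}(\eta)^{1/2+o(1)}$.

The proofs explain the factor of two. With a steep power cost, the logarithm of the perceived cost falls by about $\eta\log T$ over most of the period and rises by about $\gE$ near the deadline. The agent is safe when the fall covers the rise. With the kinked cost, today's effort is rounded up by half a unit on average. This doubles the fall and, up to $o(1)$, adds nothing to the rise.

\section{Conclusion and Future Directions}
The bound $1/e$, found in \cite{AMK} for power costs, holds for every admissible cost and, in terms of $\beff$, for every discount function with decreasing impatience. In the basic model, changing a regular cost can improve only the constant in the correction of order $1/\log T$, and that constant can be at least halved. Three questions remain open.
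\begin{itemize}
\item \emph{The best constant.} Our $\kappa$ is small, and we do not claim that $\gE/2$ is optimal. Does $\eta\log T^*(\eta)$ converge, and to what value?
\item \emph{Nonconvex costs near the barrier.} Theorem~\ref{thm:universal} needs no convexity, but Theorem~\ref{thm:lower} does. Nonconvex costs might approach $1/e$ faster than $1/\log T$.
\item \emph{Other discount functions.} Outside the basic model, we leave the range $1/e<\beff\le\beta_{\mathrm{pow}}(T)$ undecided. The answer there may depend on the whole sequence $(B_k)$.
\end{itemize}

\end{document}
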